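# A Short Convergence Proof for the Diagonal-Secant Element Correction Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** G. Li's diagonal-secant method for sparse optimization corrects one of $p$ groups of Hessian columns per iteration and then fits the diagonal to the secant equation. We give a short, self-contained proof of his main theorem: for band structures the method is locally $(p-1)$-step q-quadratically convergent, with r-order at least the positive root of $t^{p-1}-t^{p-2}-1=0$. We assume a Lipschitz Hessian that is nonsingular at the solution, unit steps, difference increments of size $O(\|\nabla f\|)$, and a diagonal update that is eventually never skipped. We also assume that no two columns of a group share a row. Li's argument uses this property, and examples show that his stated condition of symmetric consistency is not enough. The proof uses only the mean value theorem and applies to any sparsity pattern when $p\ge3$.

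**Keywords.** Unconstrained optimization, sparse Hessian, finite differences, secant equation, order of convergence.

**AMS(MOS) subject classification.** 65K10, 65H10.

**Abbreviated Title.** Convergence of the diagonal-secant method.

## 1. Introduction

Let $f:D\subset R^n\to R$ be twice differentiable on an open set, with gradient $g$ and a Hessian $H$ of known sparsity pattern. We study the solution of

$$\min_{x\in D} f(x) \tag{1.1}$$

by the iteration

$$x^{k+1}=x^k-(\bar B^k)^{-1}g(x^k),\qquad k=0,1,\dots, \tag{1.2}$$

where $\bar B^k$ is a sparse symmetric matrix built from gradient values.

Curtis, Powell and Reid [3] observed that columns with no common row can be estimated from a single difference. Powell and Toint [12] and Coleman and Moré [2] developed such groupings for symmetric matrices. The cost per iteration falls further if only one column is renewed at a time, as in Polak [11], or only one of the $p$ groups, as in Li [5, 6]. Li's successive element correction method (CMEC) is locally $p$-step q-quadratically convergent under the usual assumptions. In [7] he added a secant update of the diagonal, obtaining the DSCMEC method. His main result [7, Theorem 3.6] is that, for band structures, $p$ then improves to $p-1$ if the update is eventually never skipped.

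The only proof known to us is that of [7]. It compares $\bar B^k$ with the moving matrix $H(x^k)$ by way of an averaged Hessian. Starting from two estimates in [6], it derives a Frobenius norm bound and a general convergence theorem. Two more lemmas lead to a sharper Frobenius bound, and the convergence argument is then repeated.

In this paper every entry is compared with the fixed matrix $H(x^*)$, where $x^*$ is the solution. The error of a stored entry then stays constant until the entry is overwritten, so no estimate has to be carried from one iterate to another. We bound the error of $\bar B^k$ once, in terms of the entries that the diagonal update leaves in place. This one bound gives both convergence and the rate. No averaged Hessian, summation of entrywise Lipschitz constants, or separate estimate for the first $p$ iterations is needed.

The reason for the improved rate is Li's: off-diagonal entries are corrected twice per cycle, and they control the updated diagonal [7, Lemmas 3.3 and 3.4]. Both facts are proved below. Measuring errors at the solution is customary for secant methods [1, 4], and our final induction is the standard one for r-orders [10, Section 9.2]. Recent work uses related devices for other purposes. Mokhtari and Patitucci [9] renew column groups cyclically to obtain global complexity bounds. X. Li and Yuan [8, Proposition 3.1] bound the errors of diagonal secant ratios under a test like (2.2) below.

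Section 2 describes the method and the assumptions, including a necessary correction to the wording of [7]. Section 3 contains the whole proof. Section 4 gives two examples that mark the limits of the theorem, and Section 5 concludes.

We write $\|\cdot\|$ for the maximum norm of a vector and the maximum row sum of a matrix. Other norms would change only the constants. The unit vectors are $e_1,\dots,e_n$. The set $M$ of structurally nonzero positions of $H$ is symmetric and includes the diagonal.

## 2. The DSCMEC method

A partition $c_1,\dots,c_p$ of $\{1,\dots,n\}$ is *consistent* if, for each row $i$, each group contains at most one $j$ with $(i,j)\in M$. In particular, the two indices of an off-diagonal position of $M$ lie in different groups. A band structure of bandwidth at least three has a row with three positions in $M$, so it forces $p\ge3$. Let $c(k)=c_l$, where $l\equiv k \pmod p$.

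**ALGORITHM 2.1** (Li [7], with unit steps). *Given a consistent partition, $\theta\in(0,1]$, $x^0$, and a symmetric $B^0$ that vanishes outside $M$, set $\bar B^0=B^0$ and compute $x^1$ by (1.2). At each iteration $k\ge1$:*

1. *Choose $h^k\neq0$ and put $d^k=h^k\sum_{j\in c(k)}e_j$. For $(i,j)\in M$ with $j\in c(k)$, correct the entries $(i,j)$ and $(j,i)$ by setting*
$$b^k_{ij}=b^k_{ji}=\frac{e_i^T\big(g(x^k+d^k)-g(x^k)\big)}{h^k}. \tag{2.1}$$
*Copy the other entries of $B^k$ from $B^{k-1}$.*

2. *Put $s=x^k-x^{k-1}$ and $y=g(x^k)-g(x^{k-1})$. Form $\bar B^k$ from $B^k$ as follows. For each $i$ that passes the test*
$$|s_i|\ge\theta\|s\|>0, \tag{2.2}$$
*overwrite the entry $(i,i)$ so that $e_i^T\bar B^ks=y_i$.*

3. *Compute $x^{k+1}$ by (1.2).*

We assume that there are a ball $S\subset D$ centered at $x^*$ and a constant $L$ such that

$$g(x^*)=0,\qquad A=H(x^*)\text{ is nonsingular},\qquad \|H(x)-A\|\le L\|x-x^*\|\quad(x\in S). \tag{2.3}$$

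This follows from conditions (2.1) and (2.2) of [7].

**The partition.** The algorithm in [7] asks only for a *symmetrically consistent* partition. This means that for each $(i,j)\in M$, either $j$ is the only column of its group that meets row $i$, or $i$ is the only column of its group that meets row $j$. However, the argument of [7] requires consistency. Suppose that two columns $j,j'$ of one group meet row $i$, labelled so that $j\ne i$.

- With step 1 as printed, the quotient (2.1) approximates a sum containing $H_{ij}+H_{ij'}$, so [7, Lemma 2.1] fails.
- One could use *selective correction*, applying (2.1) only when $j$ is the only column of its group that meets row $i$. Then $(i,j)$ can be corrected only when the group of $i$ is visited, so [7, Lemma 3.4] fails.

Section 4 shows that the theorem itself can fail without consistency. Our assumption is thus narrower than the wording of [7], but it covers every partition for which the lemmas of [7] hold. These include the usual partition of a band matrix by residue classes.

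## 3. Local convergence of the method

Write $A=(a_{ij})$ and $r_k=\|x^k-x^*\|$. The mean value theorem, applied to each component of $g(x)-Ax$, gives

$$\|g(u)-g(v)-A(u-v)\|\le L\max\{\|u-x^*\|,\|v-x^*\|\}\,\|u-v\|,\qquad u,v\in S. \tag{3.1}$$

We apply this inequality to each of the three steps of the algorithm.

**LEMMA 3.1.** *Assume (2.3). Let $k\ge1$, let $x^{k-1}$, $x^k$ and $x^k+d^k$ lie in $S$, and suppose $r_k\le r_{k-1}$. Then every entry corrected at iteration $k$ satisfies*

$$|b^k_{ij}-a_{ij}|\le L(r_k+|h^k|). \tag{3.2}$$

*If $\mu_k\ge0$ bounds $|b^k_{ij}-a_{ij}|$ at all positions not overwritten in step 2, then*

$$\|\bar B^k-A\|\le (Lr_{k-1}+2n\mu_k)/\theta. \tag{3.3}$$

*Proof.* For $(i,j)\in M$ with $j\in c(k)$, consistency gives $e_i^TAd^k=h^ka_{ij}$. Apply (3.1) to $x^k+d^k$ and $x^k$, and divide by $|h^k|=\|d^k\|$. This proves (3.2) for $(i,j)$, and by symmetry for $(j,i)$.

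If $i$ passes (2.2), the equation $e_i^T\bar B^ks=y_i$ can be written as

$$(\bar b^k_{ii}-a_{ii})s_i=e_i^T(y-As)-\sum_{j\ne i}(b^k_{ij}-a_{ij})s_j .$$

By (3.1), the right side has absolute value at most $(Lr_{k-1}+n\mu_k)\|s\|$. Hence $|\bar b^k_{ii}-a_{ii}|\le(Lr_{k-1}+n\mu_k)/\theta$. Every entry that is not overwritten has error at most $\mu_k$, and summing along a row gives (3.3). ∎

The second lemma is the familiar estimate for a Newton-like step.

**LEMMA 3.2.** *Assume (2.3) and put $\beta=2\|A^{-1}\|$. If $x^k\in S$ and $\|\bar B^k-A\|\le1/\beta$, then $\bar B^k$ is nonsingular and*

$$r_{k+1}\le\beta\big(\|\bar B^k-A\|+Lr_k\big)r_k. \tag{3.4}$$

*Proof.* For every $v$ we have $\|\bar B^kv\|\ge\|Av\|-\|v\|/\beta\ge\|v\|/\beta$, so $\bar B^k$ is nonsingular. Take $v=x^{k+1}-x^*$. By (1.2),

$$\bar B^kv=(\bar B^k-A)(x^k-x^*)-\big(g(x^k)-A(x^k-x^*)\big),$$

and (3.1) bounds the last term by $Lr_k^2$. ∎

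We can now prove the main result.

**THEOREM 3.3.** *Assume (2.3) and let the partition be consistent.*

(a) *There is an $\eta>0$ such that, if $r_0\le\eta$, $\|B^0-H(x^0)\|\le\eta$ and $0<|h^k|\le\eta$ for all $k$, then Algorithm 2.1 is well defined and $r_{k+1}\le r_k/2$ for all $k\ge 0$.*

(b) *Suppose in addition that $p\ge3$, as holds for a band structure of bandwidth at least three. Suppose also that, for some $C$ and all large $k$, we have $|h^k|\le C\|g(x^k)\|$ and every $i\in c(k+1)$ passes (2.2) at iteration $k$. Then, for some $K>0$ and all large $k$,*

$$r_{k+1}\le K\,r_k\,r_{k-p+2}. \tag{3.5}$$

*The convergence is $(p-1)$-step q-quadratic, and its r-order is at least the positive root $\tau$ of $t^{p-1}-t^{p-2}-1=0$.*

*Proof.* (a) Put $\kappa=(L+2n(1+2L))/\theta$. Choose $\eta$ so that $\beta(\kappa+L)\eta\le1/2$ and $S$ contains the closed ball of radius $2\eta$ about $x^*$.

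Suppose that $x^0,\dots,x^k$ are defined and $r_k\le\dots\le r_0\le\eta$. All points used in steps 1 and 2 up to iteration $k$ then lie in $S$. Each entry of $B^k$ is either an entry of $B^0$, with error at most $(1+L)\eta$, or a quotient (2.1), with error at most $2L\eta$ by (3.2). So (3.3) gives $\|\bar B^k-A\|\le\kappa\eta$, a bound that also holds for $\bar B^0=B^0$. By Lemma 3.2, $x^{k+1}$ is defined and $r_{k+1}\le r_k/2$. This completes the induction.

(b) Let $k$ be large. The iterations $k-p+2,\dots,k$ visit every group except $c(k+1)$. A position of $M$ that none of them corrects has both indices in $c(k+1)$. By consistency it is a diagonal position, and by hypothesis step 2 overwrites it.

Thus every entry in $M$ that survives step 2 was last corrected at an iteration $m\ge k-p+2$. Since $|h^m|\le C\|g(x^m)\|=O(r_m)$, its error is $O(r_m)$ by (3.2). There is no error outside $M$, and $r_m$ is nonincreasing, so we may take $\mu_k=O(r_{k-p+2})$. As $p\ge3$, we also have $r_k\le r_{k-1}\le r_{k-p+2}$. Now (3.3) and (3.4) give (3.5).

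In particular $r_{k+1}\le Kr_{k-p+2}^2$, which is $(p-1)$-step q-quadratic convergence.

For the r-order, fix $N$ so that (3.5) holds for $k\ge N$ and $Kr_{N-p+2}<1$. Choose $\gamma\in(0,1)$ so close to $1$ that $Kr_j\le\gamma^{\tau^j}$ for $N-p+2\le j\le N$. This bound extends by induction to all larger $j$, because

$$Kr_{k+1}\le(Kr_k)(Kr_{k-p+2})\le\gamma^{\tau^k+\tau^{k-p+2}}=\gamma^{\tau^{k+1}} .$$

Hence $\limsup_k r_k^{1/\tau^k}<1$, and the r-order is at least $\tau$. ∎

Theorem 3.6 of [7] is the special case in which $M$ is a band and all $n$ indices eventually pass (2.2). (Its hypothesis on $h^k$ has $g(s^k)$, a misprint for $g(x^k)$.) If the algorithm stops because $g(x^k)=0$, then $x^{k+1}=x^k$ in (1.2), and part (a) shows that $x^k=x^*$.

## 4. Examples

The proof above does not depend on this section. The first example shows that the r-order in Theorem 3.3 is exact for $p=3$. It also shows that symmetric consistency is insufficient under either form of step 1.

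**Example 4.1.** Consider the function with tridiagonal Hessian

$$f(x)=\sum_{i=1}^n\Big(\frac{x_i^2}{2}+\frac{x_i^3}{3}\Big)+\frac12\sum_{i=1}^{n-1}(x_{i+1}-x_i)^2,\qquad x^*=0 .$$

With $w=(1,\dots,1)^T$ we have $g(tw)=(t+t^2)w$. Take $x^0=t_0w$ for small $t_0>0$, $B^0=H(x^0)$ and $h^k=\|g(x^k)\|$. Then $x^1=t_1w$ with $t_1=t_0^2/(1+2t_0)$.

If $x^{k-1}=t_{k-1}w$ and $x^k=t_kw$ are distinct, every index passes (2.2). Hence $\bar B^kw=(1+t_k+t_{k-1})w$, whatever the off-diagonal entries are. As long as the iteration is defined, it follows that $x^{k+1}=t_{k+1}w$ with

$$t_{k+1}=\frac{t_kt_{k-1}}{1+t_k+t_{k-1}},\qquad\text{so that}\qquad \tfrac13t_kt_{k-1}\le t_{k+1}\le t_kt_{k-1}.$$

This is the scalar secant method. Its r-order is exactly $(1+\sqrt5)/2$, the value of $\tau$ for $p=3$.

For $n=3$, the partition $\{1,3\},\{2\}$ is symmetrically consistent and has $p=2$. The literal statement of [7, Theorem 3.6] would then give q-quadratic convergence. But $t_{k+1}/t_k^2\ge1/(3t_{k-2})\to\infty$.

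The second example shows that selective correction does not rescue the statement even when $p=3$.

**Example 4.2.** Let $n=4$, let $M$ be tridiagonal, and let $\theta\le1/3$. Use selective correction with the symmetrically consistent partition $c_1=\{2\}$, $c_2=\{1,3\}$, $c_3=\{4\}$. Write $z=(x_1,x_2)$, with Euclidean length $|z|$, and set

$$f(x)=\tfrac12|z|^2+\tfrac12(x_3-x_2)^2+\tfrac12(x_4-x_3)^2+x_1\chi(z).$$

Here $\chi$ is homogeneous of degree two and smooth away from $0$. It equals $x_2^2$ within $5^\circ$ of the $x_2$-axis and vanishes at more than $10^\circ$ from that axis. Then $H$ is Lipschitz and (2.3) holds with $x^*=0$.

Let $\ell_k$ be the line through the origin of the $z$-plane with inclination $22.5^\circ+45^\circ k$. Call $x^k$ *regular* if $x_2^k=x_3^k=x_4^k$ and $z^k\neq0$ lies within $1^\circ$ of $\ell_k$. At such a point $g(x^k)=Ax^k=(z^k,0,0)$. We use $h^k=20|z^k|$.

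Choose regular points $x^0,x^1$ with $z^0\in\ell_0$ and $z^1\in\ell_1$, such that $|z^0|$ and $\rho=|z^1|/|z^0|$ are small. Form $B^0$ by adding $z^1_i/(z^0_i-z^1_i)=O(\rho)$ to the entry $(i,i)$ of $H(x^0)=A$ for $i=1,2$. The first step then leads from $x^0$ to $x^1$.

Suppose that $x^0,\dots,x^k$ are regular and that all ratios $|z^j|/|z^{j-1}|$, $j\le k$, are small. Then $(s_1,s_2)$ lies within $2^\circ$ of $\ell_{k-1}$, so every index passes (2.2). The entries $(2,3)$ and $(3,4)$ of $B^k$ are exact. The entry $(1,2)$ was last corrected at the largest $m\le k$ with $m\equiv1\pmod3$, so

$$b^k_{12}=(x_2^m+h^m)^2/h^m\asymp|z^m|,\qquad\text{whereas } a_{12}=0 .$$

Here $\asymp$ denotes equality up to absolute positive factors.

Since $y=As$, the symmetric matrix $\bar B^k-A$ annihilates $s$. It therefore vanishes outside its leading $2\times2$ block. That block is $\lambda P$, where $P$ projects orthogonally onto $(s_1,s_2)^\perp$ and $\lambda=-b^k_{12}(s_1/s_2+s_2/s_1)$. Solving (1.2) gives $x_2^{k+1}=x_3^{k+1}=x_4^{k+1}$ and

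$$z^{k+1}=\frac{\lambda}{1+\lambda}Pz^k,\qquad |z^{k+1}|\asymp|z^m|\,|z^k| . \tag{4.1}$$

The second relation uses the fact that the lines through $z^k$ and $(s_1,s_2)$ meet at an angle between $42^\circ$ and $48^\circ$.

Now $z^{k+1}\perp(s_1,s_2)$ and $\ell_{k+1}\perp\ell_{k-1}$. So the angle between $z^{k+1}$ and $\ell_{k+1}$ exceeds that between $z^{k-1}$ and $\ell_{k-1}$ by at most $O(|z^k|/|z^{k-1}|)$. By (4.1), the lengths $|z^j|$ decrease at least geometrically, and these ratios have sum $O(\rho+|z^1|)$. For small initial data, $x^{k+1}$ is therefore regular and the induction continues.

From (4.1) we obtain $|z^{m+3}|\asymp|z^m|^4$ for $m=1,4,7,\dots$. The r-order is thus at most $4^{1/3}\approx1.587$, which is less than $\tau\approx1.618$.

## 5. Concluding Remarks

For consistent partitions, Li's theorem follows from inequality (3.1) applied to the difference quotient, the secant equation and the Newton-like step. The same proof gives somewhat more. The band structure is needed only to ensure $p\ge3$, the Lipschitz condition is needed only at $x^*$, and only the group that is due next must pass the test (2.2). As in [7], the result is local, and eventual success of that test is assumed rather than derived. We have shown that the r-order is sharp only for $p=3$.
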